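# THE CRITICAL PENALTY FOR BUMP HUNTING IN LARGE SPARSE ONE-DIMENSIONAL TABLES

Claude

*Autonomous unpublished manuscript*

A table with $K$ ordered cells and a comparable number of observations is smoothed by penalizing the squared log ratios of adjacent probabilities. The true probabilities follow a smooth positive density with $r$ nondegenerate turning points in a fixed interior interval. We find the exact order in probability of the smallest penalty weight that leaves no extra turning points in that interval. It is $K^{4/3}(\log K)^{2/3}$ if $r=0$ and $K^{8/5}(\log K)^{4/5}$ if $r=1$. If $r\ge2$ and the third derivative is nonzero at each turning point, it is $K^{2-1/(r+2)}$. Thus, unlike the critical bandwidth of a Gaussian kernel estimator, its order depends on the number of modes. For $r\ge1$, under the same conditions, we determine the best accuracy compatible with the correct shape, and show that every nonrandom weight $o(K^2)$ gives the wrong shape with probability tending to one.

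*AMS subject classifications.* Primary 62G07; secondary 62G20, 60G50.

*Key words and phrases.* Maximum penalized likelihood, sparse asymptotics, spurious modes, critical bandwidth, points of increase.

**1. Introduction.** A smoothed table is often used to decide how many bumps a distribution has. In this paper we ask how heavy the smoothing must be before the count is right. The estimator is the maximum posterior estimator (MPE) of Simonoff (1983), which maximizes

$$\sum_{i=1}^K n_i\log p_i-\beta\sum_{i=1}^{K-1}\{\log(p_i/p_{i+1})\}^2,\qquad \sum_{i=1}^K p_i=1. \tag{1.1}$$

Simonoff reads modes from the MPE in his examples, but his theory concerns the size of its errors. We call the smallest $\beta$ that leaves no spurious turning points the *critical penalty*.

Three lines of earlier work bear on the question. The first is the smoothing of tables. The penalty in (1.1) goes back to Leonard (1973), and bump hunting by penalized likelihood to Good and Gaskins (1980). Simonoff (1983) takes the sample size $N$ to be of order $K$, obtains consistency for $K^{4/3}(\log K)^{2/3}\ll\beta\ll K^2$, and recommends $\beta$ of order $K^{8/5}(\log K)^{2/5}$. Dong and Simonoff (1995) and Aerts, Augustyns and Janssen (1997) study the accuracy of other smoothers of sparse tables. Eggermont and LaRiccia (1999) compare a related first-derivative penalty with a two-sided exponential kernel.

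The second is the counting of modes. Silverman (1981) shows that the number of modes of a Gaussian kernel estimator is nonincreasing in the bandwidth, and introduces the critical bandwidth. Mammen, Marron and Fisher (1992) show, under regularity conditions, that the critical bandwidth for the true number of modes has order $N^{-1/5}$, whatever that number is. Hall and York (2001) restrict the count to a compact interval, as we shall. Hall, Minnotte and Zhang (2004) find that monotonicity fails for common compactly supported kernels, but that a suitably defined critical bandwidth still has the order that minimizes mean squared error. Davies and Kovac (2004) and Li, Munk, Sieling and Walther (2020) construct estimators designed to control modality.

The third concerns random paths. Brownian motion has no point of increase (Dvoretzky, Erdős and Kakutani, 1961), while a simple random walk of length $n$ has one with probability of order $1/\log n$ (Peres, 1996).

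The MPE behaves differently from these kernel estimators. Put $\lambda=2\beta/K^2$, so that $\lambda^{1/2}$ plays the part of a bandwidth. Under the conditions of Theorem 2.1, its critical value has order $N^{-1/5}(\log N)^{2/5}$ for one turning point and $N^{-1/(2r+4)}$ for $r\ge2$ turning points. We know of no earlier result on the critical penalty for (1.1), nor of a smoother for which the exponent has been shown to depend on the number of nondegenerate modes.

The reason can be described informally. Near a turning point the fitted slope resembles a random walk with drift of order $\lambda$, which changes sign only once with probability about $\lambda$. Varying $\beta$ moves the level that the walk must cross. With one turning point, it is enough for that level to meet a point of increase. With several, this must happen at all of them for the same $\beta$. There are then about $K\lambda^2$ trials, each succeeding with probability about $\lambda^r$.

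**2. The critical penalty.**

2.1 *The model.* Let $\mathbf n$ be Multinomial$(N,\pi)$, where $K\to\infty$ and $N/K$ is bounded away from $0$ and $\infty$. Assume that

$$\mu_i\equiv N\pi_i=\nu f((i-\tfrac12)/K),\qquad f=e^g,$$

where $g\in C^4[0,1]$ is fixed and $\nu$ is a normalizing constant. Let $I\subset(0,1)$ be a fixed closed interval of positive length. Assume that $g'$ has exactly $r\ge0$ zeros $t_1,\dots,t_r$ in $I$, that they are interior to $I$, and that each $g''(t_j)\ne0$.

Write $\ell=(2\beta)^{1/2}$, $\lambda=\ell^2/K^2$ and $m_i=N\hat p_i$. Let $(\Delta x)_i=x_{i+1}-2x_i+x_{i-1}$, with $x_0=x_1$ and $x_{K+1}=x_K$. By Theorem 2.1 of Simonoff (1983), $\mathbf m$ is the unique positive solution of

$$\mathbf m-\ell^2\Delta\log\mathbf m=\mathbf n. \tag{2.1}$$

The same concavity argument applies to any nonzero table of nonnegative reals. The solution depends smoothly on the table and on $\beta>0$, by the implicit function theorem. Summing (2.1) gives

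$$W_i\equiv\ell^2\log(m_{i+1}/m_i)=\sum_{k\le i}(m_k-n_k),\qquad W_0=W_K=0. \tag{2.2}$$

Let $T(\beta)$ be the number of sign changes of $(W_i: i/K\in I)$, zeros being ignored. This is the number of turning points of the MPE in $I$. The critical penalty is

$$\beta_*=\inf\{\beta>0: T(\beta)\le r\}.$$

2.2 *Sparse asymptotics.* Write $X_K\asymp_p x_K$ if both $X_K/x_K$ and $x_K/X_K$ are $O_p(1)$.

THEOREM 2.1. *Assume the model of Section* 2.1. *If $r\ge2$, assume also that $g'''(t_j)\neq0$ for every $j$. Then*

$$\beta_*\asymp_p\begin{cases}K^{4/3}(\log K)^{2/3},&r=0,\\ K^{8/5}(\log K)^{4/5},&r=1,\\ K^{2-1/(r+2)},&r\ge2.\end{cases}$$

*The lower bounds do not require the condition on $g'''$.*

The proof requires some notation and seven lemmas. Throughout, $K$ is large, and $c,C$ are positive constants that may change from line to line. The relation $x\asymp y$ means $c\le x/y\le C$.

Choose $\delta>0$ so that the intervals $[t_j-2\delta,t_j+2\delta]$ are disjoint, lie in $I$, and contain no zero of $g''$. Put

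$$U_j=\{i:|i/K-t_j|\le\delta\},\qquad k_j=\lfloor Kt_j\rfloor,\qquad \sigma_j=-\operatorname{sgn}g''(t_j),$$

$$s=\lambda\ell^{1/2}=(\ell/K^{4/5})^{5/2},\qquad \ell_*=K^{2/3}(\log K)^{1/3}.$$

The letter $h$ denotes a sufficiently small positive constant.

We use two standard facts.

*Poisson comparison.* On a set of cells of total probability at most $1-c$, the law of the counts is at most $C$ times the law of independent Poisson$(\mu_i)$ counts. Indeed, their ratio is a point probability of a Poisson variable with mean at least $cN$, divided by $P\{\text{Poisson}(N)=N\}$.

*The Hájek–Rényi* (1955) *inequality.* Suppose $Z_k$ are partial sums of independent centered variables with variances at most $C$, and $x_k>0$ is nondecreasing. Then $P(|Z_k|\ge x_k\text{ for some }k\le L)\le C\sum_{k\le L}x_k^{-2}$.

For a nonnegative table $\mathbf y$, which is $\mathbf n$ unless otherwise stated, define

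$$S_k=\sum_{i\le k}(y_i-\mu_i),\qquad \Omega_i(\ell)=\max_{0\le k\le K}\frac{|S_k-S_i|}{(1+|k-i|/\ell)^{2/3}}.$$

Call the table *regular* if $|S_k-S_i|\le C_0\{(|k-i|\log K)^{1/2}+\log K\}$ for all $i,k$. For large $C_0$, Bernstein's inequality shows that $\mathbf n$ is regular with probability tending to one. A regular table has $\Omega_i(\ell)\le C(\ell\log K)^{1/2}$ for $\ell\ge\log K$.

The function $\Omega_i(\ell)$ is nondecreasing in $\ell$. For $\ell\ge1$ and $i/K\in I$,

$$\Omega_k(\ell)\le2(1+|k-i|/\ell)^{2/3}\,\Omega_i(\ell),\qquad P\{\Omega_i(\ell)>A\ell^{1/2}\}\le CA^{-2}. \tag{2.3}$$

The first bound follows from the triangle inequality. The second follows from the two facts above, applied separately on each side of $i$.

Our first lemma refines Lemmas 2.4 and 2.5 of Simonoff (1983).

LEMMA 2.2. *Let $1\le\ell\le K$ and $a_i\asymp1$. Put $H=(\operatorname{diag}(a)-\ell^2\Delta)^{-1}$ and $F_{ik}=\ell^2(H_{i+1,k}-H_{ik})$ for $i<K$. For a vector $\xi$, let $u=H\xi$, $w=F\xi$ and $D_k=\sum_{j\le k}\xi_j$. Then*

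(a) $\ell H_{ik}+|F_{ik}|\le Ce^{-c|i-k|/\ell}$;

(b) $F_{ik}<0$ *for $k\le i$, and $F_{ik}\ge c$ for $\ell\le i<k\le i+2\ell$*;

(c) $\ell|u_i|+|w_i|\le C\max_k|D_k-D_i|(1+|k-i|/\ell)^{-2/3}$;

(d) *if $D_K=0$, then* $|w_i+D_i|\le C\ell^{-1}\max_k|D_1+\dots+D_k|$.

PROOF. The matrix $H$ is symmetric with positive entries, and $\sum_i a_iH_{ik}=1$. The function $\cosh\{\omega(K+\frac12-i)\}$ solves the homogeneous equation with constant coefficient $2\ell^2(\cosh\omega-1)$ and satisfies the right boundary condition. Take this coefficient to be $\min a_i$ and then $\max a_i$, and argue symmetrically on the left. The maximum principle gives

$$e^{-C|i-k|/\ell}\le H_{ik}/H_{kk}\le2e^{-c|i-k|/\ell}.$$

The normalization then gives $H_{kk}\asymp\ell^{-1}$. Summing the equations for column $k$,

$$F_{ik}=\sum_{j\le i}a_jH_{jk}\quad(k>i),\qquad F_{ik}=-\sum_{j>i}a_jH_{jk}\quad(k\le i).$$

This proves (a) and (b).

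Put $P_{ik}=F_{ik}+1\{k\le i\}$. Since $H_{j,k+1}-H_{jk}=\ell^{-2}F_{kj}$,

$$G_{ik}\equiv P_{ik}-P_{i,k+1}=\ell^{-2}\sum_{j\le\min(i,k)}\ \sum_{j'>\max(i,k)}a_jH_{jj'}a_{j'}.$$

Hence $G_{ik}$ is unimodal in $k$, and $0\le G_{ik}\le C\ell^{-1}e^{-c|i-k|/\ell}$.

For (c), sum $H\xi$ and $F\xi$ by parts against $D_k-D_i$. The jump of $F_{ik}$ at $k=i$ multiplies zero, and the bounds above control every other term. For (d), note that $w_i+D_i=\sum_kP_{ik}\xi_k=\sum_{k<K}G_{ik}D_k$. Sum by parts once more, using that $G_{i\cdot}$ has total variation at most $C/\ell$. □

If two tables $\mathbf y,\mathbf y'$ have fits $\mathbf m,\mathbf m'$, the mean value theorem gives

$$\log\mathbf m-\log\mathbf m'=H(\mathbf y-\mathbf y'),\qquad W-W'=F(\mathbf y-\mathbf y'), \tag{2.4}$$

with $a_i$ between $m_i$ and $m_i'$. Let $\bar m,\bar W$ denote the nonrandom fit to the table $\mu$.

LEMMA 2.3. *For a regular table,*

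(a) $\max_i|W_i|\le C\ell(\log K)^{1/2}$ *for every $\ell>0$.*

*If $K^{1/4}\le\ell\le K$, then also*

(b) $m_i\asymp1$ *and* $\ell|m_i-\bar m_i|+|W_i-\bar W_i|\le C\Omega_i(\ell)$ *for all $i$,*

*and, uniformly for $t=i/K$ in a closed subinterval of $(0,1)$,*

(c) $\bar m_i-\mu_i=\lambda\{g''(t)+O(\lambda+K^{-1})\}$ *and* $\bar W_i=K\lambda\{g'(t)+O(\lambda)\}$;

(d) $\partial W_i/\partial\log\beta=W_i+K\lambda^2\nu^{-1}(g''/f)'(t)+O\{\ell\lambda^2+(\ell\log K)^{1/2}\}$.

PROOF. (a) Equation (2.1) at the extremes of $\mathbf m$ shows that $\min y\le m_i\le\max y\le C\log K$. Suppose $W_i=w>0$, and let $j<i$ be the last index with $W_j\le w/2$. For $j<k\le i$ we have $m_k\le m_{k+1}e^{-w/(2\ell^2)}$. Therefore

$$w/2\le\sum_{j<k\le i}m_k\le2\ell^2w^{-1}\max y.$$

Negative values are handled by reflection.

(b) We have $\bar m_i\asymp1$ by the maximum principle. Move the table linearly from $\mu$ to $\mathbf y$. As long as $\max_i|\log(m_i/\bar m_i)|\le1$, (2.4) and Lemma 2.2(c) bound this maximum by $C(\log K/\ell)^{1/2}=o(1)$. By continuity it never reaches $1$. Lemma 2.2(c) now gives (b).

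(c) Put $\psi_i=\lambda g''((i-\frac12)/K)/\mu_i$ and $x^0=\log\mu+\psi$. Taylor's formula gives $e^{x^0}-\ell^2\Delta x^0=\mu+\xi$, where $\xi_i=O(\lambda^2)$ for $1<i<K$ and $\xi_1,\xi_K=O(\ell)$. As in (2.4), $u=x^0-\log\bar m$ equals $H\xi$. Since $e^{-cK/\ell}\le C\lambda^2$, Lemma 2.2(a) gives $u_i=O(\lambda^2)$ and $w_i=O(\ell\lambda^2)$ in the interior. Both assertions follow.

(d) Let $\dot x=\partial\log\mathbf m/\partial\log\beta$. Differentiating (2.1),

$$(\operatorname{diag}(m)-\ell^2\Delta)(\dot x-\psi)=(\mu-\mathbf y)+(\mathbf m-\mu-m\psi+\ell^2\Delta\psi).$$

The second term on the right is $O\{\lambda^2+(\log K/\ell)^{1/2}\}$ on a slightly larger interior interval. Elsewhere it is $O(1)$, except at the end cells, where it is $O(\ell)$. Apply Lemma 2.2(a) to this term and Lemma 2.2(c) to $\mu-\mathbf y$. The result follows because $\partial W_i/\partial\log\beta=W_i+\ell^2(\dot x_{i+1}-\dot x_i)$. □

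We record three consequences for regular tables and $C\ell_*\le\ell\le hK$, with $C$ large. First, $K\lambda$ dominates $(\ell\log K)^{1/2}$, so

$$\operatorname{sgn}W_i=\operatorname{sgn}g'(i/K)\quad\text{if } i/K\in I \text{ and } |i/K-t_j|\ge\delta/2 \text{ for all } j. \tag{2.5}$$

Second, the increments of $\bar W$ are $\bar m_i-\mu_i$. Its linear interpolant therefore has one zero $z_j=z_j(\ell)$ in the range of $U_j$, and

$$|z_j-k_j|\le CK\lambda,\qquad \sigma_j\bar W_i\asymp\lambda(z_j-i)\quad(i\in U_j,\ i\ne z_j). \tag{2.6}$$

Third,

$$-\sigma_j(m_i-\mu_i)\asymp\lambda\quad\text{on } U_j,\ \text{ provided } s\ge\log K. \tag{2.7}$$

The next lemma uses a monotonicity argument of Littlewood–Offord type (Erdős, 1945).

LEMMA 2.4. *Let $r\ge1$, $K^{1/4}\le\ell\le hK$ and $i_j\in U_j$. Let $\mathcal G$ be generated by the counts within distance $\ell$ of $i_1,\dots,i_r$. For $\mathcal G$-measurable $J\ge1$,*

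$$P(\mathbf n\text{ regular},\ \max_j|W_{i_j}|\le J\mid\mathcal G)\le(CJ\ell^{-1/2})^r.$$

PROOF. For each $j$, consider the two strips of cells at distance in $(\ell,2\ell]$ from $i_j$. Condition on all counts outside the strips, and on the total in each pair of strips. We may suppose these totals are of order $\ell$, since otherwise $\mathbf n$ is not regular.

The numbers $R_j$ falling in the right strips are independent binomials with point probabilities at most $C\ell^{-1/2}$. Generate the observations in each strip by taking an initial segment of an independent list of locations, and condition on the lists too.

Suppose two values $R,R'$ give regular tables, and let $j$ maximize $|R_j-R_j'|=d$. By (2.4) and Lemma 2.2(a),(b),

$$|W_{i_j}-W'_{i_j}|\ge cd-Cde^{-c/h}\ge cd/2.$$

So at most $(CJ)^r$ values of $R$ belong to the event. □

In the next two lemmas $Z$ is a walk with $Z_0=0$ and steps $\sigma(Y_k-EY_k)+\varepsilon$. Here $\sigma=\pm1$ is fixed, $0\le\varepsilon\le\frac12$, and the $Y_k$ are independent Poisson variables with $EY_k\asymp1$.

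Given $Y_k\ge y$, the excess $Y_k-y$ is stochastically smaller than $Y_k$, for integer $y\ge0$. Steps in the opposite direction are bounded. Hence, given the past and given that a barrier is passed at the current step, the overshoot has uniformly bounded moments. We call this the *overshoot bound*. The following gambler's ruin estimates are classical, and we include a proof for the uniformity needed.

LEMMA 2.5. (a) *Let $R\ge\max(1,z)$, $z\ge0$, and let $\varepsilon R$ be sufficiently small. If $\tau$ is the exit time from $[-z,R]$, then $P(Z_\tau>R)\asymp(1+z)/R$ and $E\tau\le C(1+z)R$.*

(b) *For $z\ge0$ and $L\ge1$,*

$$P(\min_{k\le L}Z_k\ge-z)\asymp\min\{1,(1+z)(\varepsilon+L^{-1/2})\}.$$

PROOF. Put $p=P(Z_\tau>R)$. Optional stopping and the overshoot bound give

$$pR-C(1+z)\le EZ_\tau=\varepsilon E\tau,\qquad cE\tau\le EZ_\tau^2\le C\{pR^2+(1+z)^2\}.$$

For small $\varepsilon R$ these imply the upper bounds in (a).

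Without restriction on $\varepsilon R$ or $z/R$, we have $0\le EZ_\tau\le p(R+C)-(1-p)z$. Thus $p\ge z/(R+z+C)$. If $z<1$, first climb to height $1$ by a bounded number of positive steps. This proves $p\ge c\min\{1,(1+z)/R\}$.

In (b), take $R=\theta/(\varepsilon+L^{-1/2})$. With $\theta$ small, the probability is at most $p+E\tau/L$. This gives the upper bound, which is trivial if $R<\max(1,z)$. With $\theta$ large, a walk started above $R$ falls below zero within $L$ steps with probability at most $C\sum_{k\le L}(R+\varepsilon k)^{-2}\le\frac12$. This gives the lower bound. □

Now let $Z$ be indexed by all integers. Call $i$ a *split of range $L$* if

$$Z_k\le Z_{k'}\quad\text{whenever } i-L\le k<i\le k'\le i+L.$$

Call $i$ a *point of increase of range $L$* if $Z_k\le Z_i\le Z_{k'}$ whenever $i-L\le k\le i\le k'\le i+L$. Part (b) below adapts the argument of Peres (1996).

LEMMA 2.6. *Let $\varepsilon>0$ and $d=\lfloor\varepsilon^{-2}\rfloor$.*

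(a) *For fixed $q\ge0$, $E\{(1+Y_i)^q;\ i\text{ is a split of range }d\}\le C\varepsilon^2$.*

(b) *A given set of $d$ consecutive integers contains a split of range $3d$ with probability at most $C/\log d$.*

(c) *For $L\ge d$, a given set of $M$ consecutive integers contains no point of increase of range $L$ with probability at most $C(\log L+L\varepsilon^2)/(M\varepsilon^2)$.*

PROOF. (a) Condition on $Y_i$ and put $z=|Z_i-Z_{i-1}|$. At a split, the independent walks $Z_{i+k}-Z_i$ and $Z_{i-1}-Z_{i-1-k}$ stay at or above $-z$ for $k<d$. Apply Lemma 2.5(b) to each.

(b) Take the integers to be $1,\dots,d$. Call $i\in[1,2d]$ a *cut* if $\max_{-d\le k<i}Z_k\le\min_{i\le k\le3d}Z_k$. The splits in question are cuts. By (a), the number $\mathcal N$ of cuts satisfies $E\mathcal N\le C$.

For $i\le d$, put $z=Z_i-\max_{-d\le k<i}Z_k$. Let $E_i$ be the event that $i$ is the first cut and $z\le d^{1/4}$. When $i$ is a cut, the path up to time $i$ determines whether an earlier index is a cut. Hence $E_i$ is the intersection of an event $E_i^-$, determined by that path, with $\{Z_k-Z_i\ge-z,\ i<k\le3d\}$. Given a path in $E_i^-$, the latter event has probability at most $C(1+z)\varepsilon$.

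For $d^{1/2}\le j\le d$, consider the three events

$$\min_{i\le k\le i+j}(Z_k-Z_i)\ge-z,\qquad \max_{i\le k\le i+j}Z_k=Z_{i+j},\qquad \min_{i+j\le k\le3d}Z_k=Z_{i+j}.$$

Together with $E_i^-$, they imply $E_i$ and make $i+j$ a cut. The first two are increasing events in independent steps, so they are positively correlated (Harris, 1960). The third is independent of them. By Lemma 2.5(b), their joint conditional probability is at least $c(1+z)\varepsilon/j$.

Summing over $j$ gives $E(\mathcal N;E_i)\ge c(\log d)P(E_i)$. Therefore $\sum_iP(E_i)\le C/\log d$. The probability that one of the first $d$ steps exceeds $d^{1/4}$ is also at most $C/\log d$.

(c) Each integer is a point of increase with probability of order $\varepsilon^2$. Two such events are independent at distance $j>2L$. For $j\le2L$, apply Lemma 2.5(b) to the two outer stretches and to the two halves of the inner stretch. The joint probability is at most $C\varepsilon^2(\varepsilon^2+j^{-1})$. Chebyshev's inequality completes the proof. □

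For the next lemma, drop a given number $N_b\asymp b$ of observations independently and uniformly into $b$ cells. Let $N_k$ be the number in the first $k$ cells. For an affine function $\phi$ and a sign $\sigma$, put $X_k=\sigma\{\phi(k)-N_k\}$. Fix a small constant $\theta>0$, depending only on the bounds for $N_b/b$. Say that $\phi$ is *crossed cleanly* if, for some $i$,

$$X_k\ge\theta\quad(0\le k<i),\qquad X_k\le-\theta\quad(i<k\le b).$$

LEMMA 2.7. *Suppose $X_0\asymp b^{1/2}$ and $-X_b\asymp b^{1/2}$. For large $b$, the probability that $\phi$ is crossed cleanly is of exact order $b^{-1/2}$. If $\phi'$ satisfies the same conditions, with the same $\sigma$, and $|\phi-\phi'|\ge\Gamma>0$ on $[0,b]$, then both are crossed cleanly with probability at most $Cb^{-1/2}\Gamma^{-1}$.*

PROOF. Represent the counts as independent Poisson variables, with mean equal to the slope of $\phi$, conditioned on their total. Before conditioning, $X$ is a centered walk, and the required total has probability of order $b^{-1/2}$. Conditioning therefore multiplies the probability of an event involving at most $0.8b$ specified counts by at most $C$. The problem is also symmetric under the reversal $X_k\mapsto-X_{b-k}$.

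*Upper bounds.* By reversal, we may assume that the crossing index satisfies $i\le2b/3$. After its first passage to $(-\infty,0]$, the walk must stay there for $b/20$ further steps. By the overshoot bound and Lemma 2.5(b), this has probability at most $Cb^{-1/2}$.

For two lines, suppose $X'\ge X+\Gamma$, with crossing indices $i,i'$. The drift of $X'$ is $O(b^{-1/2})$, and $\Gamma\le Cb^{1/2}$. Let $\tau\le\tau'$ be the first passage times of $X$ and $X'$.

If $i'\le2b/3$, then $X$ stays nonpositive on $[\tau,\tau']$ and reaches $-\Gamma$. By Lemma 2.5(a) this has probability at most $C/\Gamma$. This event is determined by $\tau'$ and the earlier steps, so the overshoot bound still applies at $\tau'$. Keeping $X'$ nonpositive for $b/20$ more steps contributes a factor $Cb^{-1/2}$.

The case $i\ge b/3$ follows by reversal. In the remaining case $i<b/3$ and $i'>2b/3$. Apply the one-line argument to the first $0.4b$ counts and, in reverse, to the last $0.4b$ counts. This gives $C/b\le Cb^{-1/2}\Gamma^{-1}$.

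*Lower bound.* Use the unconditioned walk, and let $J$ be a large constant. With probability at least $c$, it first falls below $J$ before time $b/4$ and lands above $1$. This follows from the central limit theorem and the overshoot bound.

With probability at least $c$, a bounded number of further steps, each downward by an amount in $[2\theta,C]$, take it below $-1$. At most one position then lies in $(-\theta,\theta)$.

Next apply Lemma 2.5(a) to $-X$, with $z=0$ and $R=\zeta b^{1/2}$. With probability at least $c/R-CR/b$, the walk descends a further distance in $[R,R+J]$ within $b/8$ steps, never rising above its starting point. For small fixed $\zeta$, this is at least $cb^{-1/2}$.

The remaining counts have the required total with probability at least $cb^{-1/2}$. Given that total, the remaining path stays below $-1$ with probability at least $c$, by Donsker's theorem for the uniform empirical process. The joint probability is thus at least $c/b$. Divide by the probability of the total. □

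LEMMA 2.8. *Let $r\ge1$ and fix $\eta>0$. Suppose $\eta K^{4/5}\le\ell\le hK$ and $1\le A\le K^{1/49}$. Put*

$$\Theta=As+A^9s^{-7},\qquad \mathcal J=\{\beta:\ell/2\le(2\beta)^{1/2}\le\ell\}.$$

*Let $\mathcal E$ be the event that $\mathbf n$ is regular and $\Omega_{k_j}(\ell)\le A\ell^{1/2}$ for all $j$. With $C$ independent of $\eta$ and $A$,*

(a) *for each nonrandom $\beta\in\mathcal J$, $\ P\{\mathcal E,\ T(\beta)\le r\}\le C(\Theta\ell^{-1/2})^r$*;

(b) $P\{\mathcal E,\ \min_{\mathcal J}T\le r\}\le C\{K\lambda^2+(\ell\log K)^{1/2}\}(\Theta\ell^{-1/2})^r$;

(c) *if $s\le\log K$, then* $P\{\mathcal E,\ \min_{\mathcal J}T\le r\}\le C\Theta/\log K$.

PROOF. Work on $\mathcal E$ with $\beta\in\mathcal J$, and put $\rho=A/s$. Suppose $i\in U_j$ and $|W_i|\le\ell^{1/2}$. By (2.3), (2.6) and Lemma 2.3(b), the quantity $x=|i-z_j|/\ell$ satisfies $x\le C\rho(1+x)^{2/3}$. Hence

$$|i-z_j|\le M\equiv C\ell(\rho+\rho^3). \tag{2.8}$$

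Here $M=o(K)$, so all cells within $\ell$ of $i$ lie in $U_j$. On those cells, (2.3) and Lemma 2.3(b),(c) give

$$|m_k-\mu_k|\le\varepsilon\equiv C\lambda(1+\rho^3).$$

With this constant large and $h$ small, we have $\varepsilon\le\frac12$, $3\varepsilon^{-2}\le\ell$ and $1+M\varepsilon^2\le C\Theta$.

Suppose $T(\beta)\le r$. By (2.5), $W$ changes sign exactly once in each $U_j$. Choose $i_j$ so that, within $U_j$, $\sigma_jW_k\ge0$ for $k<i_j$ and $\sigma_jW_k\le0$ for $k\ge i_j$. By (2.2),

$$|W_{i_j}|\le C(1+n_{i_j}), \tag{2.9}$$

and so $i_j$ satisfies (2.8). Put $Z_k=\sigma_jS_k+\varepsilon k$. For $k<i_j\le k'$ within distance $\ell$ of $i_j$,

$$0\ge\sigma_j(W_{k'}-W_k)\ge-(Z_{k'}-Z_k).$$

Thus $i_j$ is a split of range $\ell$ for a walk that does not depend on $\beta\in\mathcal J$.

(a) There are at most $CM^r$ choices of $(i_1,\dots,i_r)$. For each choice, the split events are measurable with respect to the field $\mathcal G$ of Lemma 2.4. Apply that lemma with $J=C\prod_j(1+n_{i_j})$, and then use Poisson comparison and Lemma 2.6(a). The total is at most $C(M\varepsilon^2\ell^{-1/2})^r$.

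(b) Put $v=K\lambda^2+(\ell\log K)^{1/2}$, and cover $\mathcal J$ by a grid of spacing $1/v$ in $\log\beta$. Lemma 2.3(d) gives $|\partial W_i/\partial\log\beta|\le|W_i|+Cv$. By Gronwall's inequality, (2.9) persists at the nearest grid point with a larger constant. Then (2.8) holds at that grid point too. Apply the calculation in (a) at each of the $O(v)$ grid points.

(c) Here $K\lambda\le M$ and $\log(1/\varepsilon)\asymp\log K$. By (2.6), all possible $i_1$ lie within $CM$ of $k_1$. Cover this window by $O(1+M\varepsilon^2)$ intervals of length $\lfloor\varepsilon^{-2}\rfloor$, and apply Poisson comparison and Lemma 2.6(b). □

PROOF OF THEOREM 2.1. Parts (1) and (2) use the following observation. Consider three consecutive blocks of equal length. If the middle block has strictly the largest fitted total, then $W$ changes sign within the three blocks. By (2.2), fitted and observed block totals differ by an increment of $W$.

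(1) *The case $r=0$.* The upper bound is (2.5).

For the lower bound, fix a small $\eta$ and put $L=\lceil\eta\ell_*\rceil$. Lemma 2.3(a)–(c) gives, for regular tables and all $\ell\le\eta^2\ell_*$,

$$\max_{i/K\in I}|W_i|\le C\eta^{1/2}(L\log K)^{1/2}.$$

The expected totals of adjacent blocks of length $L$ differ by at most $CL^2/K\le C\eta^{3/2}(L\log K)^{1/2}$.

There are at least $K^{1/4}$ disjoint triples of such blocks in $I$. Under independent Poisson sampling, each has probability at least $K^{-1/8}$ that its middle total exceeds its mean by $c(L\log K)^{1/2}$ while the outer totals do not exceed their means. This follows from Stirling's formula, with $c$ independent of $\eta$. By Poisson comparison, some triple has this property with probability tending to one. For small $\eta$, it forces $T(\beta)\ge1$ for all $\ell\le\eta^2\ell_*$.

(2) *Small penalties when $r\ge1$.* Let $K^{3/4}\le\ell_1=o(K^{4/5})$ and $L=\lceil(\ell_1K^{4/5})^{1/2}\rceil$. For fixed $q$, take $3q$ consecutive blocks of length $L$ starting at $k_1$. At each block endpoint, with $\lambda_1=\ell_1^2/K^2$, Lemma 2.3 and (2.3) give

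$$\sup_{\ell\le\ell_1}|W_i|\le C\{K^{1/4}(\log K)^{1/2}+q\lambda_1L+K\lambda_1^2+\Omega_i(\ell_1)\}=o_p(L^{1/2})$$

on regular tables.

The expected block totals differ by $O(L^3/K^2)=o(L^{1/2})$. After a common centering and scaling, the observed totals converge to independent standard normal variables. The scaled fitted totals differ from them by $o_p(1)$, uniformly in $\ell\le\ell_1$. Therefore

$$\liminf P(\min_{\ell\le\ell_1}T>r)\ge P\{\text{Binomial}(q,\tfrac13)>r\}.$$

Let $q\to\infty$. Since $\ell_1$ was arbitrary,

$$\lim_{\eta\to0}\limsup_{K\to\infty}P(T\le r\text{ for some }\ell\le\eta K^{4/5})=0. \tag{2.10}$$

(3) *Lower bounds when $r\ge1$.* Fix $\eta,\zeta\in(0,1)$ and $A_0\ge1$. For a value $\ell_0$ specified below, put $\ell_p=2^{-p}\ell_0$ and $A_p=2^{p/10}A_0$, for those $p\ge0$ with $\ell_p\ge\eta K^{4/5}$. Attach the subscript $p$ to the other quantities in Lemma 2.8. We have $A_p\le K^{1/49}$. By (2.3), all the events $\mathcal E_p$ hold except with probability $CA_0^{-2}+o(1)$.

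If $r=1$, choose $\ell_0$ so that $s_0=\zeta\log K$. Then $A_p=A_0(s_0/s_p)^{1/25}$ and $s_p\ge\eta^{5/2}$. Hence

$$\sum_p\Theta_p\le CA_0\zeta\log K+O\{(\log K)^{9/25}\}.$$

The bounds in Lemma 2.8(c) sum to at most $CA_0\zeta+o(1)$.

If $r\ge2$, choose $\lambda_0=\zeta K^{-1/(r+2)}$. Then $(\ell_0\log K)^{1/2}=o(K\lambda_0^2)$. When $A_p\le s_p$, we have $\Theta_p\ell_p^{-1/2}\le2A_p\lambda_p$. The corresponding bounds in Lemma 2.8(b) therefore sum to at most

$$CK\lambda_0^2(A_0\lambda_0)^r=CA_0^r\zeta^{r+2}. \tag{2.11}$$

When $A_p>s_p$, we have $K\lambda_p^2\le\ell_p^{1/2}$ and $\Theta_p=O(K^{9/49})$. As $r\ge2$, these bounds sum to $O\{(\log K)^{1/2}K^{18/49-2/5}\}=o(1)$.

In both cases, combine these estimates with (2.10). Let $\zeta\to0$, then $A_0\to\infty$ and $\eta\to0$. This proves the lower bounds.

In the remaining two parts, $\Lambda\to\infty$ is an arbitrary sequence with $\Lambda\le\log K$. It suffices to prove each upper bound up to a fixed power of $\Lambda$, with probability tending to one.

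(4) *The upper bound when $r=1$.* Choose $\ell_1$ so that $s_1=\Lambda^2\log K$, and put

$$\ell_2=\Lambda\ell_1,\qquad M=\ell_1^{1/2}/(\Lambda\lambda_1),\qquad V^\pm=\{i:M\le\pm(i-k_1)\le2M\}.$$

By (2.7), there is $\varepsilon=c\lambda_1$ such that regular tables satisfy

$$\sigma_1(m_k-\mu_k)<-\varepsilon\qquad(k\in U_1,\ \ell_1\le\ell\le\ell_2). \tag{2.12}$$

Put $Z_k=\sigma_1S_k+\varepsilon k$ and $L=\lceil C\varepsilon^{-2}\log K\rceil$. We have $M\varepsilon^2\asymp\Lambda\log K$. By Lemma 2.6(c) and Poisson comparison, both $V^+$ and $V^-$ contain points of increase of range $L$, with probability tending to one. For large $C$, regularity makes them points of increase over all of $U_1$.

At $\ell=\ell_1$, for $i\in V^+\cup V^-$,

$$|W_i-W_{k_1}|\le C\lambda_1M+C(M\log K)^{1/2}\le C\ell_1^{1/2}/\Lambda.$$

By Lemma 2.4, $|W_{k_1}|\ge(\ell_1/\Lambda)^{1/2}$ with probability tending to one. So $W$ has one sign throughout $V^+\cup V^-$.

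At $\ell=\ell_2$, we have $K\lambda_2=o(M)$. By (2.6), $\bar W$ has opposite signs on $V^+$ and $V^-$, with magnitude at least $c\lambda_2M=c(\Lambda\ell_2)^{1/2}$. By (2.3), $W-\bar W=O_p(\ell_2^{1/2})$ uniformly on these sets. So $W$ also has opposite signs on them.

Consequently, on one of the two sets, every $W_i$ changes sign as $\ell$ passes from $\ell_1$ to $\ell_2$. Choose a point of increase $i$ in that set. By continuity, $W_i=0$ for some intermediate $\beta$. At this $\beta$, (2.12) gives, within $U_1$,

$$\sigma_1W_k>Z_i-Z_k\ge0\quad(k<i),\qquad \sigma_1W_k<Z_i-Z_k\le0\quad(k>i).$$

With (2.5), this gives $T(\beta)=1$. Finally, $\beta\le\ell_2^2=\Lambda^{18/5}K^{8/5}(\log K)^{4/5}$.

(5) *The upper bound when $r\ge2$.* Put $\lambda_0=\Lambda K^{-1/(r+2)}$ and $v=K\lambda_0^2$. Consider the penalties given by $\lambda_q=\lambda_0e^{q/v}$, for integers $0\le q\le v$. For all of them, $s\ge\log K$ and $(\ell\log K)^{1/2}=o(v)$.

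Fix a large $Q$, and put $b=\lceil Q^2\lambda_0^{-2}\rceil$. Tile a window of radius $(C_1+o(1))K\lambda_0$ about each $k_j$ by blocks of length $b$, where $C_1$ is a large constant. Let $\mathcal F$ be generated by the block totals and the counts outside the windows. Given $\mathcal F$, the blocks are independent multinomials.

(a) *Replacing the fit by straight lines.* Let $\tilde{\mathbf n}=E(\mathbf n\mid\mathcal F)$. Its centered partial sums agree with $S$ at block endpoints, and each block's excess is spread in proportion to $\mu$. If $\mathbf n$ is regular, then so is $\tilde{\mathbf n}$, with a larger $C_0$. We work on the $\mathcal F$-measurable event that $\tilde{\mathbf n}$ is regular in this sense.

Denote its fits by $\tilde m^q,\tilde W^q$, and put $\Phi_i^q=\sum_{k\le i}\tilde m_k^q$. Let $N_i=\sum_{k\le i}n_k$ and $D_i=\sum_{k\le i}(n_k-\tilde n_k)$.

Given $\mathcal F$, the sums of $D$ over the $O(K\lambda_0/b)$ blocks are independent and centered, with variances $O(b^3)$. On regular tables an incomplete block contributes $O\{b(b\log K)^{1/2}\}$, and $b\log K=o(K\lambda_0)$. Kolmogorov's inequality thus gives $\max_k|D_1+\dots+D_k|=O_p\{b(K\lambda_0)^{1/2}\}$. By (2.4) and Lemma 2.2(d),

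$$\max_{i,q}|W_i^q-(\Phi_i^q-N_i)|=O_p(bK^{-1/2})=o_p(1). \tag{2.13}$$

The last equality uses $r\ge2$ and $\Lambda\to\infty$.

In the windows $|\tilde W^q|\le Cv$, so successive values of $\log\tilde m^q$ differ by $O(\lambda_0/K)$. The same holds for $\log\mu$. Since $b^2\lambda_0/K\to0$, on each block $\Phi^q$ differs from its chord by $o(1)$. For the same reason, the conditional law of each block has density $1+o(1)$ with respect to the uniform multinomial law. Both statements hold uniformly.

(b) *The motion of the lines.* Regard $q$ for the moment as continuous. In the $j$th window, Lemma 2.3(d) gives

$$\frac{\partial\tilde W_i^q}{\partial q}=\frac{\tilde W_i^q}{v}+e^{2q/v}\frac{g'''(t_j)}{\nu f(t_j)}+o(1).$$

Whenever $|\tilde W_i^q|\le cv$, this derivative has the sign of $g'''(t_j)$ and magnitude of order one. The band $[-cv,cv]$ therefore cannot be re-entered. For two values in the band,

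$$\frac{\tilde W_i^q-\tilde W_i^{q'}}{(q-q')\,g'''(t_j)}\asymp1. \tag{2.14}$$

In particular, for every $x\ge0$,

$$\#\{q:|\tilde W_i^q|\le x\}\le C(1+x). \tag{2.15}$$

These constants do not depend on $Q$.

(c) *Selecting penalties.* On $U_j$, put $X_i^q=\sigma_j(\Phi_i^q-N_i)$. At block endpoints this equals $\sigma_j\tilde W_i^q$ and is $\mathcal F$-measurable. By (2.6), it is positive at the left end of the window and negative at the right end. Let $V_{jq}=(k^-,k^+]$ be the first block with $X_{k^-}^q>0\ge X_{k^+}^q$. By (2.7), the increments of $X^q+\sigma_jS$ on $U_j$ lie in $[-C\lambda_0,-c_1\lambda_0]$ for some $c_1>0$.

Fix a small $\eta<c_1$, independent of $Q$. Call a block $(k^-,k^+]$ *quiet* if $|S_{k^+}-S_{k^-}|\le\eta\lambda_0b$ and

$$|S_k-S_{k^\pm}|\le\eta\lambda_0(b+|k-k^\pm|)\quad\text{for all }k\in U_j\text{ with }\pm(k-k^\pm)\ge0.$$

By Poisson comparison and the Hájek–Rényi inequality, a block fails to be quiet with probability at most $C/(\eta Q)^2$. Call it *reliable* if $P(\text{not quiet}\mid\mathcal F)\le1/Q$. It is unreliable with probability at most $C/(\eta^2Q)$.

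Call $q$ *usable* if, for every $j$, the block $V_{jq}$ is reliable and both $X_{k^-}^q$ and $-X_{k^+}^q$ are at least $2\eta\lambda_0b$. This property is $\mathcal F$-measurable.

Apply (2.15) at all block endpoints. At most $C\eta v$ values of $q$ fail the endpoint condition, and we choose $\eta$ to make this at most $v/4$. Again by (2.15), a given block equals $V_{jq}$ for at most $C(\lambda_0b+|S_{k^+}-S_{k^-}|)$ values of $q$. So the expected number of values that fail the reliability condition is at most

$$C\,\frac{K\lambda_0}{b}\Big(\frac{\lambda_0b}{\eta^2Q}+b^{1/2}\Big)\le\frac{Cv}{\eta^2Q}.$$

With $\eta$ now fixed, at least $v/2$ values are usable, except with probability $C/Q+o(1)$.

(d) *A simultaneous clean crossing.* In the next two displays, constants may depend on $Q$. For usable $q$, let $E_q$ be the event that, for every $j$, the chord of $\Phi^q$ on $V_{jq}$ is crossed cleanly by $N$.

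The first condition for quietness is $\mathcal F$-measurable, so it holds on every reliable block. Hence $X^q_{k^-}$ and $-X^q_{k^+}$ are of order $b^{1/2}$, and Lemma 2.7 gives

$$P(E_q\mid\mathcal F)\asymp\lambda_0^r.$$

The events $E_q$ and $E_{q'}$ are conditionally independent unless they share a block. In that case (2.14) gives $|q-q'|\le C/\lambda_0$. On a shared block the two chords are separated by at least $c|q-q'|$, by (2.14) at its endpoints. Such a $j$ contributes a factor at most $C\lambda_0/|q-q'|$, by Lemma 2.7. Any other $j$ contributes at most $C\lambda_0^2\le C\lambda_0/|q-q'|$.

The number $\mathcal N$ of usable $q$ for which $E_q$ occurs therefore satisfies

$$E(\mathcal N\mid\mathcal F)\ge cv\lambda_0^r=c\Lambda^{r+2},\qquad \operatorname{Var}(\mathcal N\mid\mathcal F)\le Cv\lambda_0^r\Big(1+\sum_{d\ge1}d^{-r}\Big).$$

The series converges because $r\ge2$. Thus $\mathcal N\ge\frac12E(\mathcal N\mid\mathcal F)$ with conditional probability tending to one.

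Given $\mathcal F$, quietness of $V_{jq}$ depends only on the other blocks in $U_j$. It is therefore independent of $E_q$. The expected number of successes having a block that is not quiet is at most $(r/Q)E(\mathcal N\mid\mathcal F)$. Except with conditional probability $2r/Q+o(1)$, some success has all its blocks quiet.

For this $q$ and each $j$, quietness and $\eta<c_1$ give $X_k^q\ge\eta\lambda_0b$ in $U_j$ to the left of $V_{jq}$. Likewise $X_k^q\le-\eta\lambda_0b$ to the right. Inside the block, the clean crossing fixes the sign at all but one index, with margin $\theta$. By (2.13) and the chord approximation, $W^q$ changes sign exactly once in each $U_j$, outside an event of probability $o(1)$. By (2.5), $T=r$.

We have shown that $\limsup P(2\beta_*>e\lambda_0K^2)\le C/Q$, with $C$ independent of $Q$. Letting $Q\to\infty$ completes the proof. □

The condition on $g'''$ cannot simply be omitted. Suppose $r\ge2$ and $g'''(t_j)=0$ for all $j$. For the penalties in part (3), the cells $i_j$ in Lemma 2.8 lie within $o(K)$ of $k_j$. By Lemma 2.3(d), the term $K\lambda^2$ in the size of the grid can then be replaced by $o(K\lambda^2)$. The bound (2.11) becomes $o(1)$ for every fixed $\zeta>0$, so $\beta_*/K^{2-1/(r+2)}\to_p\infty$.

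**3. Applications.** This section draws out the consequences for choosing $\beta$ and for interpreting the fit.

3.1 *Choosing $\beta$ in advance.* When $r=0$, (2.5) shows that every $\beta$ between $CK^{4/3}(\log K)^{2/3}$ and $cK^2$ gives the correct shape, with probability tending to one. The lower limit has the same order as the one in Simonoff's consistency theorem. Once there is a turning point, the successful penalties are exceptional.

COROLLARY 3.1. *In the model of Section* 2.1 *with $r\ge1$, let $\beta=o(K^2)$ be nonrandom. Then $P\{T(\beta)>r\}\to1$.*

PROOF. Pass to a subsequence on which $s$ is bounded or tends to infinity. In the first case $\beta=O(K^{8/5})$, and the lower bounds of Theorem 2.1 apply. In the second, (2.3) and Lemma 2.8(a) give, for fixed $A$,

$$P\{T(\beta)\le r\}\le o(1)+CA^{-2}+C(A\lambda)^r.$$

Let $K\to\infty$ and then $A\to\infty$. □

Take $\beta=K^2/\log K$ in this corollary. Under the conditions of Theorem 2.1 with $r\ge1$, it follows that, with probability tending to one, the correct shape is reached and then lost again as $\beta$ increases. The monotonicity on which Silverman's procedure rests is absent.

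3.2 *The cost in accuracy.* Let

$$\operatorname{err}(\beta)=\max_{i/K\in I}|\hat p_i/\pi_i-1|.$$

For Simonoff's choice of $\beta$, Lemma 2.3 recovers his rate $O_p\{K^{-2/5}(\log K)^{2/5}\}$ on $I$. When $r\ge1$, no rule for choosing $\beta$ from the data can combine that rate with the correct shape.

COROLLARY 3.2. *Under the conditions of Theorem* 2.1,

$$\inf_{\beta:\,T(\beta)\le r}\operatorname{err}(\beta)\asymp_p\begin{cases}K^{-2/5}(\log K)^{4/5},&r=1,\\ K^{-1/(r+2)},&r\ge2.\end{cases}$$

PROOF. For the penalties constructed in parts (4) and (5), Lemma 2.3 gives $\operatorname{err}(\beta)\le C\lambda$. This proves the upper bounds.

For the lower bounds, take a smooth nonzero $\chi\ge0$ supported in $(t_1-\delta,t_1+\delta)$, and put $\chi_i=\chi((i-\frac12)/K)$. Multiply (2.1) by $\chi_i$ and sum by parts. If $\operatorname{err}(\beta)\le\frac12$, then

$$K^{-1}\sum_i\chi_i(m_i-n_i)=\lambda\Big\{\int\chi g''+o(1)+O(\operatorname{err}(\beta))\Big\}.$$

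The left side is $O(\operatorname{err}(\beta))+O_p(K^{-1/2})$, and $\int\chi g''\ne0$. Hence $\operatorname{err}(\beta)\ge c\min(1,\lambda)-O_p(K^{-1/2})$, uniformly in $\beta$. Now use $\beta\ge\beta_*$. □

Under these conditions, the best relative error of a correctly shaped MPE has order $K^{-1/5}$ for a bimodal density ($r=3$). For a trimodal density ($r=5$), it has order $K^{-1/7}$.

3.3 *The ends of the table.* The restriction to an interior interval is necessary. At an end of the table $W$ starts from zero for every $\beta$, so varying $\beta$ cannot shift its starting level.

PROPOSITION 3.3. *In the model of Section* 2.1, *let $\beta$ be chosen from the data in any way such that $\sup_i|\hat p_i/\pi_i-1|\to_p0$. Then the number of turning points of $\hat{\mathbf p}$ over the whole table tends to infinity in probability.*

PROOF. Pass to a subsequence on which $\mu_1$ converges. For each fixed $k$, (2.2) gives $W_i=-S_i+o_p(1)$ for $i\le k$. The vector $(S_1,\dots,S_k)$ converges in law to the first $k$ positions of a centered Poisson walk. That walk almost surely has upper limit $+\infty$ and lower limit $-\infty$. Let $k\to\infty$. □

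3.4 *An example.* The mine explosion data in Table 2 of Simonoff (1983) illustrate what is being counted. Over the seven cells from 1141 to 1350 days, the published estimates are

$$.00289,\quad .00290,\quad .00292,\quad .00290,\quad .00291,\quad .00293,\quad .00291.$$

This nearly flat stretch contains two local maxima, each at a cell holding a single observation. Our results count every reversal, however slight. They apply to automatic mode counts, and make no assertion about rules that ignore bumps below a given size.

**4. Conclusions.** For the MPE in a smooth sparse table, the least smoothing that gives the correct interior shape depends on how many turning points the density has. With one turning point, the correct shape costs a logarithmic factor in accuracy. With two or more, it costs a power of $K$, which is determined exactly when the third derivatives at the turning points are nonzero. The limiting distribution of the critical penalty, and its exact order when some of those derivatives vanish, have not been determined here.

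## REFERENCES

AERTS, M., AUGUSTYNS, I. and JANSSEN, P. (1997). Sparse consistency and smoothing for multinomial data. *Statist. Probab. Lett.* **33** 41–48.

DAVIES, P. L. and KOVAC, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

DONG, J. and SIMONOFF, J. S. (1995). A geometric combination estimator for $d$-dimensional ordinal sparse contingency tables. *Ann. Statist.* **23** 1143–1159.

DVORETZKY, A., ERDŐS, P. and KAKUTANI, S. (1961). Nonincrease everywhere of the Brownian motion process. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **2** 103–116.

EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

ERDŐS, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51** 898–902.

GOOD, I. J. and GASKINS, R. A. (1980). Density estimation and bump-hunting by the penalized likelihood method exemplified by scattering and meteorite data. *J. Amer. Statist. Assoc.* **75** 42–74 (with discussion).

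HÁJEK, J. and RÉNYI, A. (1955). Generalization of an inequality of Kolmogorov. *Acta Math. Acad. Sci. Hungar.* **6** 281–283.

HALL, P., MINNOTTE, M. C. and ZHANG, C. (2004). Bump hunting with non-Gaussian kernels. *Ann. Statist.* **32** 2124–2141.

HALL, P. and YORK, M. (2001). On the calibration of Silverman's test for multimodality. *Statist. Sinica* **11** 515–536.

HARRIS, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Phil. Soc.* **56** 13–20.

LEONARD, T. (1973). A Bayesian method for histograms. *Biometrika* **60** 297–308.

LI, H., MUNK, A., SIELING, H. and WALTHER, G. (2020). The essential histogram. *Biometrika* **107** 347–364.

MAMMEN, E., MARRON, J. S. and FISHER, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* **91** 115–132.

PERES, Y. (1996). Points of increase for random walks. *Israel J. Math.* **95** 341–347.

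SILVERMAN, B. W. (1981). Using kernel density estimates to investigate multimodality. *J. Roy. Statist. Soc. Ser. B* **43** 97–99.

SIMONOFF, J. S. (1983). A penalty function approach to smoothing large sparse contingency tables. *Ann. Statist.* **11** 208–218.
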